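\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\e}{\mathsf{e}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Haus}{Haus}

\title{Almost Everywhere Regularity of One-Sided Lipschitz Set-Valued Perturbations: Optimal H\"older Exponents and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone operators and Lipschitz set-valued mappings on $\R^n$ are pointwise Lipschitz almost everywhere. We ask what remains of this property for one-sided Lipschitz set-valued mappings. We prove that, at almost every point and in almost every direction, the support function of such a mapping varies by $o(\delta^{2/3})$ over distances $\delta$. This rate is optimal in every dimension $n\geq2$. For a prescribed direction, the optimal exponent is $1/2$. For the Hausdorff distance, the critical exponent equals $2/(n+2)$ when the values are strongly convex, and lies between $1/(n+1)$ and $2/(n+2)$ in general. The main tool is an Alexandrov-type theorem on the Galilean group. As applications, we exhibit a one-sided Lipschitz mapping that splits into a dissipative part and a Lipschitz part on no set of positive measure, and we show that the rate $\sqrt{\varepsilon}$ for $\varepsilon$-solutions is optimal.
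\vskip 0.2cm
\noindent\textbf{Keywords:} One-sided Lipschitz, Monotone operator, Support function, Alexandrov theorem, Kinetic transport, Differential inclusion.

\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 34A60, 26E25, 47H05, 35H10
\end{abstract}

\section{Introduction}

Two classical hypotheses make the solutions of a differential inclusion depend in a Lipschitz way on the initial state: Lipschitz continuity of the right-hand side, and dissipativity. The one-sided Lipschitz (OSL) condition of Donchev \cite{D91} contains both. For a mapping $F$ with support function $H_F(x,u):=\sup_{p\in F(x)}\langle p,u\rangle$, it reads
\begin{equation}\label{eq:OSL}
H_F(x,x-y)-H_F(y,x-y)\leq L\|x-y\|^2 .
\end{equation}
This condition suffices for Filippov-type stability and Euler approximation \cite{DF98,JNV}, and it is also used to solve stationary inclusions \cite{RW}.

Recently, Jourani and Torres-Valdebenito \cite{JT} used it to solve, without compactness, the nonlocal problem
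\begin{equation}\label{eq:JT}
\begin{cases}
\displaystyle \dot x(t)\in -A(t)x(t)+F(t,x(t))+\int_0^t g(t,s,x(s))\,ds,\\
x(0)=h(x(\cdot)),
\end{cases}
\end{equation}
where each $A(t)$ is maximal monotone. In \eqref{eq:JT}, a dissipative summand of $F$ can be regarded as part of $-A$, so that only the remainder of $F$ is new. In the two models worked out in \cite{JT}, this remainder is Lipschitz: the perturbations are $a(t,\cdot)u+\beta(t)\mathbb{B}$ and $-x/\sqrt{\|x\|}$. Switching rules, such as the one in \cite{JNV}, give OSL mappings with jumps, but a jump along a hypersurface says nothing about a typical point. This leads to the following question.

\begin{quote}
\emph{Up to a monotone operator and outside a small set, is an OSL mapping simply a Lipschitz mapping? If not, how regular is it at almost every point?}
\end{quote}

The known special cases suggest a positive answer. By Mignot's theorem \cite{M76}, a maximal monotone operator on $\R^n$ is single-valued and differentiable almost everywhere in the interior of its domain. It also has locally bounded variation there \cite{AA}. These facts cover single-valued OSL mappings and, by considering the endpoints of $F(x)$, all OSL mappings on $\R$. For Lipschitz set-valued mappings, Rademacher's theorem applies to $H_F$; see Daniilidis and Quincampoix \cite{DQ} for geometric consequences. We are not aware of any earlier almost everywhere modulus of continuity for general OSL mappings.

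Our aim is to show that the answer is negative for every $n\geq2$, and to determine what replaces the exponent $1$. At almost every point of $\R^n$, the following rates hold at distance $\delta$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Quantity & Rate & Optimality\\
\hline
$H_F(\cdot,u)$, for almost every $u$ & $o(\delta^{2/3})$ & optimal\\
$H_F(\cdot,u)$, for a prescribed $u$ & $O(\delta^{1/2})$ & optimal exponent\\
$F$, with strongly convex values & $O(\delta^{\alpha})$, $\alpha<2/(n+2)$ & optimal up to the endpoint\\
$F$, with arbitrary convex values & $O(\delta^{\alpha})$, $\alpha<1/(n+1)$ & exponent optimal up to a factor $2$\\
\hline
\end{tabular}
\end{center}

The last two lines refer to the Hausdorff distance. The second line has a version in Hilbert spaces, where Hausdorff continuity itself may fail at every point.

The starting observation is that \eqref{eq:OSL} is a transport inequality, $\langle u,\nabla_xH_F\rangle\leq L\|u\|^2$, for a function that is convex in $u$. Thus $H_F$ satisfies a one-sided bound for each of the two terms of Kolmogorov's operator $\langle u,\nabla_x\rangle-\Delta_u$. The gain of $2/3$ of a derivative is familiar for this operator; see Bouchut \cite{B02} for Sobolev estimates. Here both terms are only measures, and a pointwise conclusion is sought. We therefore prove an Alexandrov-type theorem on the Galilean group. Its closest predecessors are Krylov's theorem for functions convex in space and monotone in time \cite{K87}, and the results of \cite{AM,GM} on stratified groups. As in those on stratified groups and in \cite[Section 6.4]{EG}, an expansion in the mean is obtained first and then made uniform. The dyadic iteration goes back to Campanato \cite{C64}, and paths that alternate transport with changes of velocity are standard in kinetic theory (see \cite{GuM}).

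\paragraph{Organization of the paper:} Section 2 fixes the notation and gives three estimates on the Galilean group. Section 3 lists the assumptions on $F$ and their first consequences. The regularity theorems are stated and proved in Section 4. Section 5 establishes their optimality and contains the two applications to \eqref{eq:JT}. Section 6 indicates what remains open, and a Poincar\'e inequality is proved in the Appendix.

\section{Preliminaries}

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $\mathbb B$ and unit sphere $\Sp$. The \emph{open} ball of center $x$ and radius $r$ is $B(x;r)$, and $B_r:=B(0;r)$. When $\mathcal H=\R^n$, it is assumed that $n\geq2$. The Lebesgue measure of $E$ is $|E|$, and $[f]_E:=|E|^{-1}\int_E|f|$. The letters $C,c$ denote positive constants which may change from line to line. In this section they depend only on $n$.

\paragraph{Support Functions and Oscillations:} For a mapping $F$ with nonempty, closed, bounded and convex values,
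\[
\Haus(F(x),F(y))=\sup_{u\in\Sp}|H_F(x,u)-H_F(y,u)|.
\]
The \emph{width} $W_F(x,u):=H_F(x,u)+H_F(x,-u)$ does not change when a single-valued mapping is added to $F$. Set
\[
\osc(\varphi;x,\delta):=\sup_{y,y'\in B(x;\delta)}\big(\varphi(y)-\varphi(y')\big),\qquad
\omega_F(x,u,\delta):=\osc(H_F(\cdot,u);x,\delta).
\]
Since the balls are open, $\omega_F$ is lower semicontinuous in $(x,u)$. The mapping $F$ is called \emph{$\alpha$-H\"older at $x$} if $\Haus(F(y),F(x))=O(\|y-x\|^\alpha)$ as $y\to x$, or equivalently if $\sup_{u\in\Sp}\omega_F(x,u,\delta)=O(\delta^\alpha)$. The set $F(x)$ is \emph{$R$-strongly convex} if $u\mapsto R\|u\|-H_F(x,u)$ is convex. These are the intersections of closed balls of radius $R$.

\paragraph{Elements About the Galilean Group:} The space $\mathbb G:=\R\times\R^n\times\R^n$ is a group for the law
\[
(t,x,v)\circ(s,z,w):=(t+s,\;x+z+sv,\;v+w),
\]
and the dilations $d_r(t,x,v):=(r^2t,r^3x,rv)$ are automorphisms. Left and right translations preserve the Lebesgue measure. Left translations commute with $\nabla_v$ and with $X:=\partial_t+\langle v,\nabla_x\rangle$. The cylinders
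\[
Q_r:=\{(t,x,v):|t|<r^2,\ \|x\|<r^3,\ \|v\|<r\}
\]
satisfy $|Q_r|=r^{4n+2}|Q_1|$ and $Q_r\circ Q_{r'}\subseteq Q_{r+r'}$.

The sets $\zeta\circ Q_r$ are comparable to the balls of a left-invariant distance \cite{HS}, for which the Lebesgue measure $\mathcal L$ is doubling. Hence the Lebesgue differentiation theorem (see \cite[Section 3.4]{HKST}) takes the following form. If $\nu$ is a scalar or matrix-valued Radon measure on an open subset of $\mathbb G$, and $\varphi$ is the density of its absolutely continuous part, then
\begin{equation}\label{eq:Leb}
|\nu-\varphi(\zeta)\mathcal L|(\zeta\circ Q_r)=o(|Q_r|)\quad\text{as }r\downarrow0,\qquad\text{for a.e. }\zeta.
\end{equation}

\begin{definition}[Admissible function]
Let $K\geq0$. A bounded Borel function $f$ on an open convex subset of $\mathbb G$ is $K$-admissible if $f+K(\|v\|^2-t)$ is convex in $v$ and nonincreasing along every line $s\mapsto\zeta\circ(s,0,0)$.
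\end{definition}

This property is preserved by left translations and by adding an affine function of $v$ alone. Moreover, $f\circ d_r$ is $Kr^2$-admissible. The distributions $K-Xf$ and $D_v^2f+2KI$ are nonnegative, so $Xf$ and $D_v^2f$ are Radon measures. Set
\[
\mu_f:=|Xf|+|D_v^2f|,
\]
where matrices carry the operator norm. If $K=0$, then $\mu_f\leq -Xf+\Delta_vf$.

\paragraph{Estimates for Admissible Functions:} Let $\mathcal P$ be the finite-dimensional space of functions $q(x-tv,v)$, where $q$ is a polynomial of degree at most two, and let $\mathcal N:=\{P\in\mathcal P:D_v^2P=0\}$. Both spaces are invariant under dilations. The first lemma is proved in the Appendix.

\begin{lemma}[Poincar\'e inequality]\label{lem:Poincare}
If $f$ is $K$-admissible on $Q_{5r}$, there exists $P\in\mathcal N$ such that
\[
[f-P]_{Q_r}\leq Cr^2\,\frac{\mu_f(Q_{5r})}{|Q_{5r}|}.
\]
\end{lemma}

The space $\mathcal N$ contains no nonzero element of degree two with respect to $d_r$. For this reason, no logarithm is lost in the following iteration.

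\begin{lemma}[Dyadic iteration]\label{lem:Camp}
Let $f$ be $K$-admissible on $Q_5$, with $\mu_f(Q_5)<\infty$. Set $r_j:=2^{-j}$ and
\[
m_{-1}:=\sup_{Q_5}|f|,\qquad m_j:=\frac{\mu_f(Q_{5r_j})}{|Q_{5r_j}|}\quad(j\geq0),\qquad \theta_k:=\sum_{j=-1}^k2^{j-k}m_j .
\]
Then, for every $k\geq0$, there exists an affine function $\ell_k$ of $v$ alone such that $[f-\ell_k]_{Q_{r_k}}\leq Cr_k^2\theta_k$.
\end{lemma}

\begin{proof}
For $P\in\mathcal N$, the function $v\mapsto P(0,0,v)$ is affine. Set $P^\flat(t,x,v):=P(t,x,v)-P(0,0,v)$. By the equivalence of norms on $\mathcal N$, one has $|P^\flat|\leq C[P]_{Q_1}\|x-tv\|$ on $Q_1$. Since $\|x-tv\|<2\sigma^3$ on $Q_\sigma$, a dilation gives
\begin{equation}\label{eq:flat}
\sup_{Q_\sigma}|P^\flat|\leq C(\sigma/r)^3[P]_{Q_r}\qquad\forall\, 0<\sigma\leq r .
\end{equation}
Let $P_{-1}:=0$ and, for $j\geq0$, let $P_j$ be given by Lemma \ref{lem:Poincare} with $r=r_j$. Then $[f-P_j]_{Q_{r_j}}\leq Cr_j^2m_j$ for all $j\geq-1$, and hence $[P_j-P_{j-1}]_{Q_{r_j}}\leq Cr_j^2(m_j+m_{j-1})$. By \eqref{eq:flat},
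\[
\sup_{Q_{r_k}}|P_k^\flat|\leq C\sum_{j=0}^k(r_k/r_j)^3r_j^2(m_j+m_{j-1})\leq Cr_k^2\theta_k .
\]
It suffices to take $\ell_k(v):=P_k(0,0,v)$.
\end{proof}

\begin{lemma}[Mean value inequality]\label{lem:mean}
If $f$ is $K$-admissible on $\zeta\circ Q_r$, then $|f(\zeta)|\leq C\big([f]_{\zeta\circ Q_r}+Kr^2\big)$.
\end{lemma}

\begin{proof}
By translation and dilation, the cylinder may be taken to be $Q_5$. For $\|w\|<1$ and $0<s<1$, admissibility gives, whenever the points involved belong to $Q_5$,
\begin{align}
f(\zeta)&\leq\tfrac12f(\zeta\circ(0,0,w))+\tfrac12f(\zeta\circ(0,0,-w))+K,\label{eq:a}\\
f(\zeta\circ(s,0,0))&\leq f(\zeta)+K.\label{eq:b}
\end{align}
Let $\Sigma:=(\frac12,1)\times B_1\times B_1$ and
\[
\Gamma_\pm(s,w,w'):=(0,0,w)\circ(\pm s,0,0)\circ(0,0,w')=(\pm s,\pm sw,w+w').
\]
Both mappings send $\Sigma$ injectively into $Q_2$, with Jacobian of modulus $s^n\geq2^{-n}$.

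\noindent$\circ$ \textit{Upper bound:} Let $\zeta\in Q_3$. Applying \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:a} in turn, and averaging, one obtains
\[
f(\zeta)\leq\frac1{|\Sigma|}\int_\Sigma f(\zeta\circ\Gamma_-)+3K\leq C[f]_{Q_5}+3K=:m .
\]

\noindent$\circ$ \textit{Lower bound:} The function $\psi:=m-f$ is nonnegative on $Q_3$. For $(s,w,w')\in\Sigma$, the points $(0,0,2w)$ and $(s,sw,w+2w')$ belong to $Q_3$. Thus \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:a} give, successively,
\[
\psi(0,0,w)\geq\tfrac12\psi(0)-K,\qquad \psi(s,sw,w)\geq\tfrac12\psi(0)-2K,\qquad \psi(\Gamma_+(s,w,w'))\geq\tfrac14\psi(0)-2K .
\]
Averaging over $\Sigma$ yields $\psi(0)\leq4m+C[f]_{Q_5}+8K$, which is the required bound for $-f(0)$.
\end{proof}

\section{Standing Assumptions and First Consequences}

Let $\Omega\subseteq\mathcal H$ be open. The mapping $F\colon\Omega\rightrightarrows\mathcal H$ is subject to the following hypotheses.
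\begin{enumerate}
\item[$(\mathcal H_F)$] $F$ is locally bounded, its values are nonempty, convex and weakly compact, and its graph is norm$\times$weak-closed.
\item[$(\mathcal H_L)$] \textit{OSL condition:} There exists $L\geq0$ such that \eqref{eq:OSL} holds for all $x,y\in\Omega$.
\end{enumerate}
Under the assumptions of \cite{JT}, both are satisfied by $F(t,\cdot)$ in the interior of $\overline{D(A(t))}$, for a.e. $t$. In $\R^n$, hypothesis $(\mathcal H_F)$ makes $H_F$ upper semicontinuous, and therefore Borel.

\paragraph{Normalization:} The results below are local. Replacing $F(x)$ by $F(x)-Lx$ translates the values and subtracts the smooth function $L\langle x,u\rangle$ from $H_F$, which affects none of the conclusions. It is therefore enough to prove them at points of $\Omega_0:=B(x_0;\rho)$ under the hypothesis
\begin{enumerate}
\item[$(\mathcal H_0)$] $(\mathcal H_F)$ and $(\mathcal H_L)$ hold with $\Omega=B(x_0;3\rho)$ and $L=0$, and $F(x)\subseteq M\mathbb B$ on $\Omega$ for some $M>0$.
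\end{enumerate}
From now on, constants may also depend on $M$ and $\rho$.

\paragraph{Consequences of $(\mathcal H_0)$:} The function $H_F(x,\cdot)$ is convex and $M$-Lipschitz. By positive homogeneity, \eqref{eq:OSL} with $L=0$ is equivalent to the following property:
\begin{equation}\label{eq:mono}
s\mapsto H_F(x+su,u)\ \text{ is nonincreasing, for all $x$ and $u$.}
\end{equation}

\begin{lemma}\label{lem:cone}
Assume $(\mathcal H_0)$. For $x\in\Omega_0$, $u\in\Sp$ and $s,\delta\in(0,\rho)$,
\[
\omega_F(x,u,\delta)\leq H_F(x-su,u)-H_F(x+su,u)+\frac{4M\delta}{s}.
\]
\end{lemma}

\begin{proof}
Let $y\in B(x;\delta)$ and $w:=u+(y-x)/s$, so that $y=(x-su)+sw$. By \eqref{eq:mono},
\[
H_F(y,u)\leq H_F(y,w)+\frac{M\delta}s\leq H_F(x-su,w)+\frac{M\delta}s\leq H_F(x-su,u)+\frac{2M\delta}s .
\]
The same argument on the segment from $y$ to $x+su$ gives $H_F(y,u)\geq H_F(x+su,u)-2M\delta/s$.
\end{proof}

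\section{The Main Results}

\subsection{Second-Order Expansion of Admissible Functions}

\begin{theorem}[Alexandrov-type theorem on the Galilean group]\label{thm:Alex}
Let $f$ be $0$-admissible. For a.e. $\zeta$ in its domain, there exist $\lambda\in\R$, $p\in\R^n$ and a symmetric matrix $\mathcal M$ such that, as $(t,z,w)\to0$,
\[
f(\zeta\circ(t,z,w))=f(\zeta)+\lambda t+\langle p,w\rangle+\tfrac12\langle\mathcal Mw,w\rangle+o\big(|t|+\|z\|^{2/3}+\|w\|^2\big).
\]
\end{theorem}

\begin{proof}
Let $\zeta$ satisfy \eqref{eq:Leb} for both $Xf$ and $D_v^2f$, with respective densities $\lambda$ and $\mathcal M$ at $\zeta$. The function
\[
\tilde f(t,z,w):=f(\zeta\circ(t,z,w))-\lambda t-\tfrac12\langle\mathcal Mw,w\rangle
\]
is $K$-admissible near $0$ for some $K$, and $\mu_{\tilde f}(Q_r)=o(|Q_r|)$. It must be shown that $\sup_{Q_r}|\tilde f-\ell|=o(r^2)$ for some affine function $\ell$ of $w$. After a dilation, Lemma \ref{lem:Camp} applies to $\tilde f$.

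\noindent$\circ$ \textit{Expansion in the mean:} Since $m_j\to0$, one has $\theta_k\to0$, and so $[\tilde f-\ell_k]_{Q_{r_k}}=o(r_k^2)$. Write $\ell_k(w)=c_k+\langle p_k,w\rangle$. From $[\ell_{k+1}-\ell_k]_{Q_{r_{k+1}}}=o(r_k^2)$ it follows that
\[
|c_{k+1}-c_k|=o(r_k^2),\qquad\|p_{k+1}-p_k\|=o(r_k).
\]
By summation, $\ell_k$ converges to an affine function $\ell$ with $\sup_{Q_{r_k}}|\ell-\ell_k|=o(r_k^2)$. Hence $[\tilde f-\ell]_{Q_r}=o(r^2)$.

\noindent$\circ$ \textit{Uniform expansion:} Fix $\sigma\in(0,1)$. If $\zeta'\in Q_r$, then $\zeta'\circ Q_{\sigma r}\subseteq Q_{2r}$. As $\tilde f-\ell$ is $K$-admissible, Lemma \ref{lem:mean} gives
\[
\sup_{Q_r}|\tilde f-\ell|\leq C\sigma^{-4n-2}[\tilde f-\ell]_{Q_{2r}}+CK\sigma^2r^2 .
\]
The conclusion follows on dividing by $r^2$, letting $r\downarrow0$, and then letting $\sigma\downarrow0$.
\end{proof}

\subsection{Almost Everywhere Regularity of OSL Mappings}

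The first statement is the counterpart, for OSL mappings, of the differentiability and the bounded variation of monotone operators.

\begin{theorem}[Almost every direction]\label{thm:main}
Let $\mathcal H=\R^n$, and assume $(\mathcal H_F)$ and $(\mathcal H_L)$.
\begin{enumerate}
\item For a.e. $(x,u)\in\Omega\times\R^n$, there exist $\lambda\in\R$, $p\in\R^n$ and a symmetric matrix $\mathcal M$ such that
\begin{equation}\label{eq:exp}
H_F(x+tu+z,u+w)=H_F(x,u)+\lambda t+\langle p,w\rangle+\tfrac12\langle\mathcal Mw,w\rangle+o\big(|t|+\|z\|^{2/3}+\|w\|^2\big).
\end{equation}
In particular, $H_F(y,u)-H_F(x,u)=o(\|y-x\|^{2/3})$ as $y\to x$.
\item For every compact set $\Omega'\subset\Omega$,
\[
\int_{\Omega'}\int_{\Sp}\omega_F(x,u,\delta)\,du\,dx=O(\delta^{2/3})\qquad\text{as }\delta\downarrow0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[A prescribed direction]\label{thm:half}
Let $\mathcal H$ be any real Hilbert space, assume $(\mathcal H_F)$ and $(\mathcal H_L)$, and let $u\in\Sp$. On every line parallel to $u$, almost every point $x\in\Omega$ satisfies
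\[
H_F(y,u)-H_F(x,u)=O(\|y-x\|^{1/2})\qquad\text{as $y\to x$ in $\mathcal H$.}
\]
In particular, if $\mathcal H=\R^n$, this holds for a.e. $x\in\Omega$.
\end{theorem}

\begin{theorem}[Hausdorff distance]\label{thm:Haus}
Let $\mathcal H=\R^n$, and assume $(\mathcal H_F)$ and $(\mathcal H_L)$.
\begin{enumerate}
\item At a.e. $x\in\Omega$, the mapping $F$ is $\alpha$-H\"older for every $\alpha\in(0,\frac1{n+1})$.
\item If all the values of $F$ are $R$-strongly convex for some $R>0$, the same holds for every $\alpha\in(0,\frac2{n+2})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Maximizing velocities]
The approximate solutions of \cite{JT} are built from points $p_y\in F(y)$ that maximize a linear form $\langle\cdot,u\rangle$. Such points satisfy $\langle p_y,w\rangle\leq H_F(y,u+w)-H_F(y,u)$. Wherever \eqref{eq:exp} holds, it follows that $\langle p_y-p,w\rangle\leq C\|w\|^2+o(\|y-x\|^{2/3})$ for small $w$. Taking $\|w\|=\sigma\|y-x\|^{1/3}$, with $\sigma>0$ arbitrary, gives $\|p_y-p\|=o(\|y-x\|^{1/3})$.
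\end{remark}

\subsection{Proof of the Almost Everywhere Regularity}

The quantitative assertions rest on the next lemma. Its parameter $\tau$ allows the scale in $x$ to be chosen independently of the scale in $u$. Let $V:=\{u\in\R^n:6<\|u\|<9\}$ and $\tau_0:=\rho/400$.

\begin{lemma}\label{lem:quant}
Let $\mathcal H=\R^n$ and assume $(\mathcal H_0)$. Let $\tau\in(0,\tau_0]$ and $r=2^{-k-1}$ with $k\geq0$. There exist measurable functions $\theta',\theta''\geq0$ on $\Omega_0\times V$ such that
\begin{equation}\label{eq:quant}
\omega_F(x,u+w,\tau r^3)\leq Cr^2\big(1+\theta'(x,u)+\theta''(x,u)\big)\qquad\forall(x,u)\in\Omega_0\times V,\ \forall w\in B_r,
\end{equation}
and
\begin{equation}\label{eq:int}
\int_{\Omega_0\times V}\theta'\leq C\tau,\qquad\int_{\Omega_0\times V}\theta''\leq C,
\end{equation}
where $C$ is independent of $\tau$ and $r$. If the values of $F$ are $R$-strongly convex, then $\theta''\leq2nR$ everywhere.
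\end{lemma}

\begin{proof}
For $(x,u)\in B(x_0;2\rho)\times B_{10}$, define
\[
f_{x,u}(t,z,w):=H_F\big(x+\tau(z+tu),\,u+w\big).
\]
Since $\|z+tu\|<375$ on $Q_5$, this function is defined near $\overline{Q_5}$, and $|f_{x,u}|\leq15M$ on $Q_5$. Passing from $(t,z,w)$ to $(t+s,z+sw,w)$ adds $\tau s(u+w)$ to the first argument of $H_F$. By \eqref{eq:mono}, $f_{x,u}$ is therefore $0$-admissible. With $r_j=2^{-j}$, set
\[
\theta'(x,u):=\sum_{j=0}^k2^{j-k}\frac{(-Xf_{x,u})(Q_{5r_j})}{|Q_{5r_j}|},\qquad
\theta''(x,u):=\sum_{j=0}^k2^{j-k}\frac{(\Delta_wf_{x,u})(Q_{5r_j})}{|Q_{5r_j}|}.
\]

\noindent$\circ$ \textit{Pointwise estimates:} Let $\ell_k$ be given by Lemma \ref{lem:Camp}. Since $Q_r\circ Q_r\subseteq Q_{r_k}$, Lemma \ref{lem:mean} with $K=0$ yields
\[
\sup_{Q_r}|f_{x,u}-\ell_k|\leq C[f_{x,u}-\ell_k]_{Q_{r_k}}\leq Cr^2\big(15M+\theta'(x,u)+\theta''(x,u)\big).
\]
Comparing two points $(0,z,w)$ and $(0,z',w)$ of $Q_r$ gives \eqref{eq:quant}. In the strongly convex case, $\Delta_vH_F(y,v)\leq R(n-1)/\|v\|$ as measures. Since $\|u+w\|>1$ for $u\in V$ and $\|w\|<5$, one has $\theta''\leq2nR$.

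\noindent$\circ$ \textit{Integral estimates:} Fix a smooth function $\phi\geq0$, compactly supported in $B(x_0;2\rho)\times B_{10}$ and equal to $1$ on $\Omega_0\times V$. The function
\[
\bar f(t,z,w):=\iint\phi(x,u)f_{x,u}(t,z,w)\,dx\,du=\iint H_F(y,v)\,\phi\big(y-\tau(z+t(v-w)),\,v-w\big)\,dy\,dv
\]
is smooth. Each derivative in $t$ or $z$ produces a factor $\tau$, so $|X\bar f|\leq C\tau$ and $|\Delta_w\bar f|\leq C$ on $Q_5$. Let $Q=Q_{5r_j}$ and $\chi\in C_c^\infty(Q)$ with $0\leq\chi\leq1$. By Fubini's theorem,
\[
\iint\phi(x,u)\,\langle-Xf_{x,u},\chi\rangle\,dx\,du=-\int\chi\,X\bar f\leq C\tau|Q| .
\]
The measures $-Xf_{x,u}$ are nonnegative. Letting $\chi$ increase to the indicator function of $Q$ and summing over $j$ proves the measurability of $\theta'$ and the first bound in \eqref{eq:int}. The same argument applies to $\Delta_wf_{x,u}$ and $\theta''$.
\end{proof}

In the three proofs below, $(\mathcal H_0)$ is assumed.

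\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:mono}, the function $f(t,x,v):=H_F(x,v)$ is $0$-admissible on $\R\times\Omega\times B_m$ for every $m$. Moreover,
\[
f\big((t_0,x,u)\circ(t,z,w)\big)=H_F(x+tu+z,u+w)
\]
does not depend on $t_0$. The first assertion thus follows from Theorem \ref{thm:Alex} and Fubini's theorem.

For small $\delta$, choose $r=2^{-k-1}$ with $\tau_0r^3/8<\delta\leq\tau_0r^3$. Lemma \ref{lem:quant}, with $\tau=\tau_0$ and $w=0$, gives
\[
\int_{\Omega_0\times V}\omega_F(x,u,\delta)\,dx\,du\leq Cr^2\leq C\delta^{2/3}.
\]
Since $\omega_F$ is positively homogeneous in $u$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
By \eqref{eq:mono}, the restriction of $H_F(\cdot,u)$ to a line parallel to $u$ is monotone, and hence differentiable almost everywhere. At a point of differentiability, Lemma \ref{lem:cone} with $s=\sqrt\delta$ gives $\omega_F(x,u,\delta)=O(\sqrt\delta)$. The set where this bound holds is Borel, so Fubini's theorem applies in $\R^n$.
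\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Haus}]
It suffices to treat a fixed exponent $\alpha$.

\noindent$\circ$ \textit{Arbitrary convex values:} For large $k$, let $\delta:=2^{-k}$, $a:=\delta^\alpha$ and $s:=16M\delta/a$. Choose an $a/(4M)$-net of $\Sp$ with at most $Ca^{1-n}$ points, and set
\[
E_k:=\{x\in\Omega_0:\sup\nolimits_{u\in\Sp}\omega_F(x,u,\delta)>a\}.
\]
The function $\omega_F$ is $2M$-Lipschitz in $u$. Thus, if $x\in E_k$, some $u$ in the net satisfies $\omega_F(x,u,\delta)>a/2$, and Lemma \ref{lem:cone} gives
\[
J_u(x):=H_F(x-su,u)-H_F(x+su,u)>a/4 .
\]
Now $J_u\geq0$ and $\int_{\Omega_0}J_u\leq M|(\Omega_0-su)\triangle(\Omega_0+su)|\leq Cs$. By Chebyshev's inequality,
\[
|E_k|\leq Ca^{1-n}\,\frac sa=C\delta^{1-(n+1)\alpha}.
\]
This is summable in $k$, and the Borel--Cantelli lemma proves the first assertion.

\noindent$\circ$ \textit{Strongly convex values:} Write $\alpha=2/(n+2+\epsilon)$ with $\epsilon>0$. For large $k$, apply Lemma \ref{lem:quant} with $r=2^{-k-1}$ and $\tau=r^{n-1+\epsilon}$. For each $e\in\Sp$, the open $r$-neighborhood $V_e$ of the segment $[7e,8e]$ lies in $V$ and has measure at least $c_0r^{n-1}$, with $c_0=c_0(n)>0$. By \eqref{eq:int}, the set
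\[
E_k':=\Big\{x\in\Omega_0:\int_V\theta'(x,u)\,du\geq c_0r^{n-1}\Big\}
\]
has measure at most $Cr^\epsilon$. If $x\in\Omega_0\setminus E'_k$, then every $V_e$ contains a point $u$ with $\theta'(x,u)<1$. Choosing $w\in B_r$ with $u+w\in[7e,8e]$ in \eqref{eq:quant} gives
\[
\omega_F(x,e,r^{n+2+\epsilon})\leq C(1+R)r^2\qquad\forall e\in\Sp .
\]
By the Borel--Cantelli lemma, for a.e. $x$ this holds for all large $k$. The second assertion follows.
\end{proof}

\section{Examples, Optimality and Remarks}

In this section, $\eta\colon(0,1]\to(0,\infty)$ is an arbitrary function with $\eta(\delta)\to0$ as $\delta\downarrow0$, and $(\e_j)$ is the canonical basis.

\paragraph{Optimality of the Exponents $2/3$ and $2/(n+2)$:} The first example modifies a ball independently on many disjoint caps, a device known from entropy estimates for convex bodies \cite{Br}. The height over each cap is a sawtooth function of $x$, whose frequency is almost orthogonal to the normals of that cap. The irregularity appears in the width, so no single-valued correction can remove it.

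\begin{example}[An OSL mapping without a monotone--Lipschitz splitting]\label{ex:main}
For every $n\geq2$, there exists a Hausdorff continuous mapping $F\colon\R^n\rightrightarrows\R^n$, with $2$-strongly convex values contained in $2\mathbb B$, which satisfies \eqref{eq:OSL} with $L=12$ and has the following properties.
\begin{enumerate}
\item For a.e. $u\in\Sp$ and every $x\in\R^n$,
\[
\limsup_{\delta\downarrow0}\frac{\osc(W_F(\cdot,u);x,\delta)}{\eta(\delta)\,\delta^{2/3}}=+\infty .
\]
\item If $\alpha>2/(n+2)$, then $F$ is $\alpha$-H\"older at no point.
\item On no measurable set $E$ with $|E|>0$ can one write $F=G-A$, with $A$ monotone and $G$ H\"older continuous on $E$ of some order $\alpha>2/3$ for the Hausdorff distance.
\end{enumerate}
\end{example}

\begin{proof}
\noindent$\circ$ \textit{Construction at one scale:} Let $r>0$ be small, and let $\gamma:=r^{n-1}\log^2r\leq1/2$. Let $u_1,\dots,u_N$ be a maximal $4r$-separated subset of $\{u\in\Sp:\langle u,\e_1\rangle\geq2r\}$. Then $N\geq cr^{1-n}$. The caps $\Sp\cap B(u_j;2r)$ are disjoint and lie in the open hemisphere $\Sp^+:=\{u\in\Sp:\langle u,\e_1\rangle>0\}$.

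Fix $\psi\in C_c^\infty(B_2;[0,1])$ with $\psi=1$ on $B_1$. Choose unit vectors $\nu_j\perp u_j$, and define
\[
\Psi_j(u):=\|u\|\,\psi\Big(\frac{u/\|u\|-u_j}{r}\Big),\qquad\Psi_j(0):=0,\qquad\xi_j:=r^{-3}(\nu_j+4ru_j).
\]
There is $\kappa\in(0,1]$, independent of $r$, such that $\kappa r^2\|D^2\Psi_j\|\leq1$ on $\Sp$. Let $S\colon\R\to[0,1]$ be the continuous $1$-periodic function with $S(0)=1$ and $S(\gamma)=0$ which is affine on $[0,\gamma]$ and on $[\gamma,1]$. For phases $c_j$ to be chosen below, set
\[
H_r(x,u):=\|u\|+\kappa r^2\sum_{j=1}^NS(\langle\xi_j,x\rangle+c_j)\,\Psi_j(u),\qquad W_r(x,u):=H_r(x,u)+H_r(x,-u).
\]

By homogeneity, $D^2\Psi_j(u)u=0$. Hence $0\leq D_u^2H_r\leq2(I-u\otimes u)$ on $\Sp$. It follows that $H_r(x,\cdot)$ and $2\|\cdot\|-H_r(x,\cdot)$ are convex on segments avoiding the origin, and so everywhere by continuity. Thus $H_r(x,\cdot)$ is the support function of a $2$-strongly convex subset of $2\mathbb B$.

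If $u\in\Sp\cap B(u_j;2r)$, then $|\langle\nu_j,u\rangle|\leq2r$ and $\frac12\leq\langle u_j,u\rangle\leq1$. Therefore $0\leq\langle\xi_j,u\rangle\leq6r^{-2}$. Since $S'\leq2$ a.e.,
\begin{equation}\label{eq:blockOSL}
H_r(x+su,u)-H_r(x,u)\leq12s\qquad\forall s\geq0,\ \forall u\in\Sp .
\end{equation}
This is \eqref{eq:OSL} with $L=12$.

\noindent$\circ$ \textit{Oscillation in a fixed direction:} Let $U_r:=\Sp\cap\bigcup_jB(u_j;r)$. For $u\in\Sp\cap B(u_j;r)$,
\[
W_r(x,u)=2+\kappa r^2S(\langle\xi_j,x\rangle+c_j).
\]
Each ball $B(x;r^3)$ contains a cylinder of length $r^3$ and radius $r^3/2$ with axis parallel to $\xi_j$. As $r^{-3}\leq\|\xi_j\|\leq2r^{-3}$, the phase runs through between one and two periods along this cylinder. The sets $\{S\geq3/4\}$ and $\{S\leq1/4\}$ each fill a quarter of a period. Consequently, for every $x$ and every $u\in U_r$, there are sets $Y^\pm\subset B(x;r^3)$ with $|Y^\pm|\geq c|B(x;r^3)|$ and
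\begin{equation}\label{eq:block1}
W_r(y,u)-W_r(y',u)\geq\tfrac12\kappa r^2\qquad\forall y\in Y^+,\ \forall y'\in Y^- .
\end{equation}

\noindent$\circ$ \textit{Choice of the phases:} Let $Z$ be a set of at most $Cr^{-n(n+3)}$ points such that every point of $B_{1/r}$ is at distance less than $\gamma r^3$ from $Z$. Take the $c_j$ independent and uniformly distributed in $[0,1]$. For $z\in Z$, the probability that no $j$ satisfies $\langle\xi_j,z\rangle+c_j\in[0,\gamma]+\mathbb Z$ is
\[
(1-\gamma)^N\leq\exp(-c\log^2r).
\]
For small $r$, the sum of these probabilities over $Z$ is less than one. The phases can thus be fixed so that such an index $j$ exists for every $z\in Z$. The corresponding sawtooth takes both values $0$ and $1$ within distance $\gamma r^3$ of $z$. Hence
\begin{equation}\label{eq:block2}
\max_j\ \osc(W_r(\cdot,u_j);x,2\gamma r^3)=\kappa r^2\qquad\forall x\in B_{1/r}.
\end{equation}

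\noindent$\circ$ \textit{Superposition of the scales:} Let $\Lambda(r)$ be a common Lipschitz constant of the functions $W_r(\cdot,u)$, $u\in\Sp$. Choose $\rho_1,\rho_2,\ldots$ inductively, small enough for the construction above, so that
\[
\rho_{k+1}\leq\rho_k/4,\qquad\rho_k\leq2^{-k^2},\qquad\eta(\rho_k^3)\leq4^{-k},\qquad\rho_k\sum_{i<k}\Lambda(\rho_i)\leq2^{-k-4}\kappa .
\]
Define $F$ by $H_F:=\sum_{k\geq1}2^{-k}H_{\rho_k}$. The series converges uniformly on $\R^n\times\Sp$, and its weights sum to one. Thus $F$ is Hausdorff continuous, and inherits the bound, the strong convexity and \eqref{eq:blockOSL}. For $u\in\Sp$ one has $2\leq W_r\leq2+\kappa r^2$, so that
\begin{equation}\label{eq:error}
\osc\big(W_F(\cdot,u)-2^{-k}W_{\rho_k}(\cdot,u);x,\rho_k^3\big)\leq2\rho_k^3\sum_{i<k}\Lambda(\rho_i)+2^{-k}\kappa\rho_{k+1}^2\leq2^{-k-2}\kappa\rho_k^2 .
\end{equation}
Together with \eqref{eq:block1}, this gives, for $u\in U_{\rho_k}$ and the associated sets $Y^\pm\subset B(x;\rho_k^3)$,
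\begin{equation}\label{eq:gap}
W_F(y,u)-W_F(y',u)\geq2^{-k-2}\kappa\rho_k^2\qquad\forall y\in Y^+,\ \forall y'\in Y^- .
\end{equation}

\noindent$\circ$ \textit{Conclusion:} For $u\in\Sp^+$ and large $k$, the set $U_{\rho_k}$ fills a fixed proportion of $\Sp\cap B(u;5\rho_k)$, by maximality of the separated set. For every $m$, the set $\Sp^+\setminus\bigcup_{k\geq m}U_{\rho_k}$ therefore has no density point in $\Sp^+$, and is null. So a.e. $u\in\Sp^+$ belongs to infinitely many $U_{\rho_k}$. For those $k$, by \eqref{eq:gap}, the quotient in assertion 1 is at least $2^{k-2}\kappa$ at $\delta=\rho_k^3$. Since $W_F$ is even in $u$, assertion 1 follows.

Let $\delta_k:=2\rho_k^{n+2}\log^2\rho_k\leq\rho_k^3$. By \eqref{eq:block2} and \eqref{eq:error}, for every $x$ and all large $k$,
\[
2\sup_{u\in\Sp}\omega_F(x,u,\delta_k)\geq2^{-k-1}\kappa\rho_k^2\geq\tfrac12\kappa\rho_k^{2+1/k}.
\]
This is not $O(\delta_k^\alpha)$ if $\alpha>2/(n+2)$, which proves assertion 2.

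Finally, suppose that $F=G-A$ on $E$, as in assertion 3. A monotone operator on $\R^n$ has at most one value at almost every point \cite{M76,AA}. Hence $W_F(\cdot,u)=W_G(\cdot,u)$ is $\alpha$-H\"older on a set $E'\subseteq E$ of positive measure. Let $x$ be a density point of $E'$, and let $u$ belong to infinitely many $U_{\rho_k}$. For large such $k$, both $Y^+$ and $Y^-$ meet $E'$. Then \eqref{eq:gap} gives $\rho_k^{2+1/k}\leq C\rho_k^{3\alpha}$, which is impossible for $\alpha>2/3$.
\end{proof}

Since the measure of $U_r$ is bounded below, \eqref{eq:gap} also shows that $\delta^{2/3}$ cannot be replaced by $\eta(\delta)\delta^{2/3}$ in the second assertion of Theorem \ref{thm:main}.

\paragraph{Optimality of the Exponent $1/2$ and $\varepsilon$-Solutions:} Following \cite{JT}, an $\varepsilon$-solution of $\dot x\in F(x)$ is an absolutely continuous function $y$ with $\dot y(t)\in F(y(t)+\varepsilon\mathbb B)$ a.e. For bounded OSL mappings with closed graph and convex values in $\R^n$, it lies within distance $O(\sqrt\varepsilon)$ of a solution \cite{DF98}. A linear rate is known under a strengthened OSL condition \cite{BF}. The next example shows that Theorem \ref{thm:half} and the rate $\sqrt\varepsilon$ are both optimal for one and the same autonomous mapping.

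\begin{example}[A sum of thin triangles]\label{ex:half}
There exists a bounded, Hausdorff continuous mapping $F\colon\R^2\rightrightarrows\R^2$ with compact convex values, which satisfies \eqref{eq:OSL} with $L=2$ and has the following properties.
\begin{enumerate}
\item For every $x\in\R^2$, $\displaystyle\limsup_{\delta\downarrow0}\frac{\omega_F(x,\e_1,\delta)}{\eta(\delta)\sqrt\delta}=+\infty$.
\item There exist $\varepsilon_k\downarrow0$ and $\varepsilon_k$-solutions $y^k$ on $[0,1]$, with $y^k(0)=0$, such that every solution $x(\cdot)$ of $\dot x\in F(x)$ on $[0,1]$ satisfies
\[
\|x-y^k\|_\infty\geq\tfrac1{20}\,2^k\,\eta(\varepsilon_k)\sqrt{\varepsilon_k}.
\]
\end{enumerate}
\end{example}

\begin{proof}
\noindent$\circ$ \textit{Construction:} Let $b(s):=2\operatorname{dist}(s,\mathbb Z)$. For $a\in(0,1)$, the triangle
\[
T_a(x):=\operatorname{co}\{\e_2,\,-\e_2,\,a\,b(x_2/a^2)\e_1\}
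\]
has support function $\max\{|u_2|,\,a\,b(x_2/a^2)u_1\}$. Let $u\in\Sp$. If $|u_2|\geq a$, this function does not depend on $x$. If $|u_2|<a$, it is $2$-Lipschitz along lines parallel to $u$. Thus $T_a$ satisfies \eqref{eq:OSL} with $L=2$.

With $a_0:=1$ and $\Lambda_k:=\sum_{1\leq j<k}2/a_j$, choose $a_k>0$ inductively so that
\[
a_k\leq a_{k-1}/100,\qquad\Lambda_ka_k\leq2^{-k}/100,\qquad(2+\Lambda_k)\,\eta(a_k^2)\leq4^{-k}.
\]
Set $\varepsilon_k:=a_k^2$ and
\[
F(x):=2\e_2+\sum_{k\geq1}2^{-k}T_{a_k}(x),\qquad\beta(s):=\sum_{k\geq1}2^{-k}a_k\,b(s/\varepsilon_k).
\]
Then $F$ is Hausdorff continuous and OSL with $L=2$, and
\[
(\beta(x_2),2)\in F(x)\subseteq[0,\beta(x_2)]\times[1,3].
\]
In particular, $H_F(x,\e_1)=\beta(x_2)$. Separating the $k$-th term of $\beta$ gives
\begin{equation}\label{eq:beta}
\beta(s)-\beta(s')\geq2^{-k}a_k\Big(b(s/\varepsilon_k)-b(s'/\varepsilon_k)-\frac1{100}\Big)-\Lambda_k|s-s'| .
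\end{equation}
Hence $\omega_F(x,\e_1,\varepsilon_k)\geq2^{-k-1}a_k$, which proves assertion 1.

\noindent$\circ$ \textit{The $\varepsilon_k$-solutions:} Let $\sigma(t)$ be a point of $\varepsilon_k(\mathbb Z+\frac12)$ nearest to $2t$, so that $b(\sigma(t)/\varepsilon_k)=1$. Since $|\sigma(t)-2t|\leq\varepsilon_k$, the function
\[
y^k(t):=\Big(\int_0^t\beta(\sigma(s))\,ds,\ 2t\Big)
\]
is an $\varepsilon_k$-solution. Let $x(\cdot)$ be a solution and $d:=\|x-y^k\|_\infty$. As $1\leq\dot x_2\leq3$ and $b$ has mean $1/2$,
\[
\int_0^1\big(1-b(x_2(t)/\varepsilon_k)\big)dt\geq\frac13\int_{x_2(0)}^{x_2(0)+1}\big(1-b(s/\varepsilon_k)\big)ds\geq\frac1{12}.
\]
Moreover, $\dot x_1\leq\beta(x_2)$ and $|\sigma(t)-x_2(t)|\leq d+\varepsilon_k$. Therefore, by \eqref{eq:beta},
\[
2d\geq\int_0^1\big(\beta(\sigma(t))-\beta(x_2(t))\big)dt\geq2^{-k}a_k\Big(\frac1{12}-\frac1{100}\Big)-\Lambda_k(d+\varepsilon_k).
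\]
Since $\Lambda_k\varepsilon_k\leq2^{-k}a_k/100$, it follows that $(2+\Lambda_k)d\geq2^{-k}a_k/20$. This proves assertion 2.
\end{proof}

For $n>2$, the mapping $x\mapsto F(x_1,x_2)\times\{0\}$ has the same properties.

\begin{remark}[The Filippov--Pli\'s estimate of \cite{JT}]
Lemma 8 of \cite{JT} states a bound of order $\varepsilon$ for the distance from an $\varepsilon$-solution to the solution set. Example \ref{ex:half}, with $A=0$ and $g=0$, shows that this order must be replaced by $\sqrt\varepsilon$. The Gr\"onwall estimate behind that lemma controls the squared distance, and so yields precisely this order. The linear rate is not needed for the passage to the limit in \cite{JT}, because the tolerances $\varepsilon_n$ may be chosen with $\sum_n\sqrt{\varepsilon_n}$ small.
\end{remark}

\paragraph{The Infinite-Dimensional Case:} The exponents of Theorem \ref{thm:Haus} tend to zero as the dimension grows. In infinite dimensions, Theorem \ref{thm:half} survives, but there may be no point of Hausdorff continuity.

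\begin{example}[A nowhere continuous OSL mapping]
On $\mathcal H=\ell^2$, the mapping
\[
F(x):=\Big\{p\in\ell^2:\ p_j\geq0\text{ for all }j,\ \ \sum_jp_j\leq1,\ \ p_j=0\text{ whenever }x_j>0\Big\}
\]
satisfies $(\mathcal H_F)$ and $(\mathcal H_L)$ with $L=0$, and is Hausdorff continuous at no point.
\end{example}

\begin{proof}
The values are closed convex subsets of $\mathbb B$ containing $0$. The defining conditions pass to the limit under norm convergence of $x$ and weak convergence of $p$, so $(\mathcal H_F)$ holds. Next, $H_F(x+su,u)$ is the supremum of $0$ and of the numbers $u_j>0$ with $x_j+su_j\leq0$. This set of indices decreases as $s$ increases, which gives \eqref{eq:mono}. Finally, given $x$ and $\delta>0$, choose $j$ with $|x_j|<\delta$. Then $\omega_F(x,\e_j,\delta)=1$.
\end{proof}

\section{Conclusions}

In dimension $n\geq2$, the OSL hypothesis in \eqref{eq:JT} cannot be reduced to a Lipschitz hypothesis by changing the monotone operator, even on a set of positive measure. Nevertheless, it forces a definite amount of regularity, governed by the Galilean scaling. The optimal almost everywhere exponent of the support function is $2/3$ in almost every direction and $1/2$ in a prescribed one. For strongly convex values, the critical exponent in the Hausdorff distance is $2/(n+2)$.

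Two points are not settled here. The first is the endpoint $\alpha=2/(n+2)$ in Theorem \ref{thm:Haus}. The second is the exact critical Hausdorff exponent for arbitrary convex values, which Theorem \ref{thm:Haus} and Example \ref{ex:main} only locate in the interval $[\frac1{n+1},\frac2{n+2}]$.

\appendix
\section{Appendix: Proof of Lemma \ref{lem:Poincare}}

The idea is to describe a transport line by its positions at two fixed times. In these coordinates, $f$ is almost affine in each position separately.

\begin{proof}[Proof of Lemma \ref{lem:Poincare}]
By dilation, it may be assumed that $r=1$. Set $m:=\mu_f(Q_5)$, which may be supposed finite.

\noindent$\circ$ \textit{Step 1 - Regularization:} For $\epsilon\in(0,1)$, let $\phi_\epsilon\in C_c^\infty(Q_\epsilon)$ be a probability density, and set $f_\epsilon(\zeta):=\int\phi_\epsilon(\zeta')f(\zeta'\circ\zeta)\,d\zeta'$. These functions are smooth on $Q_4$ and converge to $f$ in $L^1(Q_1)$. Since $X$ and $D_v^2$ commute with left translations, $\mu_{f_\epsilon}(Q_4)\leq m$. The distance to $\mathcal N$ in $L^1(Q_1)$ is continuous and is attained. It is therefore enough to consider a smooth function $f$ on $Q_4$ with $\mu_f(Q_4)\leq m$.

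\noindent$\circ$ \textit{Step 2 - Two-point coordinates:} By Fubini's theorem, there are $t_1\in(-2,-1)$ and $t_2\in(1,2)$ such that
\begin{equation}\label{eq:slice}
\int_{B_4\times B_4}\|D_v^2f(t_i,x,v)\|\,dx\,dv\leq m,\qquad i=1,2 .
\end{equation}
For $t\in[t_1,t_2]$ and $(y_1,y_2)\in B_4\times B_4$, define
\[
v:=\frac{y_2-y_1}{t_2-t_1},\qquad x:=y_1+(t-t_1)v,\qquad\Phi_t(y_1,y_2):=f(t,x,v).
\]
For fixed $t$, the linear mapping $(y_1,y_2)\mapsto(x,v)$ has determinant $(t_2-t_1)^{-n}$ and sends $B_4\times B_4$ into itself. Its inverse is given by $y_i=(x-tv)+t_iv$, so its image contains $B_1\times B_1$ when $|t|<1$. Let $\|\cdot\|_1$ denote the norm of $L^1(B_4\times B_4)$. Since $\partial_t\Phi_t=(Xf)(t,x,v)$,
\begin{equation}\label{eq:transport}
\|\Phi_t-\Phi_{t_1}\|_1\leq Cm\qquad\forall t\in[t_1,t_2].
\end{equation}

\noindent$\circ$ \textit{Step 3 - Approximation in $\mathcal P$:} Let $\Pi$ be the orthogonal projection of $L^2(B_4)$ onto the affine functions. It extends to a bounded projection of $L^1(B_4)$. Two applications of the classical Poincar\'e inequality give $\|\varphi-\Pi\varphi\|_{L^1(B_4)}\leq C\|D^2\varphi\|_{L^1(B_4)}$. Let $\Pi_i$ denote $\Pi$ acting in the variable $y_i$.

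The function $\Phi_{t_1}=f(t_1,y_1,v)$ depends on $y_2$ only through $v$. Likewise, $\Phi_{t_2}=f(t_2,y_2,v)$ depends on $y_1$ only through $v$. By \eqref{eq:slice},
\[
\|\Phi_{t_1}-\Pi_2\Phi_{t_1}\|_1+\|\Phi_{t_2}-\Pi_1\Phi_{t_2}\|_1\leq Cm .
\]
In view of \eqref{eq:transport}, one also has $\|\Phi_{t_1}-\Pi_1\Phi_{t_1}\|_1\leq Cm$. Consequently,
\[
\|\Phi_t-\Pi_1\Pi_2\Phi_{t_1}\|_1\leq\|\Phi_t-\Phi_{t_1}\|_1+\|\Phi_{t_1}-\Pi_1\Phi_{t_1}\|_1+\|\Pi_1(\Phi_{t_1}-\Pi_2\Phi_{t_1})\|_1\leq Cm .
\]
The function $\Pi_1\Pi_2\Phi_{t_1}$ is a polynomial of degree at most two in $(y_1,y_2)$, and hence in $(x-tv,v)$. It thus defines an element $P_0\in\mathcal P$. Integration over $t\in(-1,1)$ gives $\|f-P_0\|_{L^1(Q_1)}\leq Cm$.

\noindent$\circ$ \textit{Step 4 - Approximation in $\mathcal N$:} On $\mathcal P$, consider the seminorm
\[
\mathfrak n(P):=\sup\Big\{\Big\|\int\chi\,D_v^2P\Big\|:\ \chi\in C_c^2(Q_1),\ \|\chi\|_{C^2}\leq1\Big\}.
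\]
Its kernel is $\mathcal N$. As $\mathcal P$ is finite-dimensional, the $L^1(Q_1)$-distance from $P_0$ to $\mathcal N$ is at most $C\mathfrak n(P_0)$. The identity
\[
\int\chi\,D_v^2P_0=\int\chi\,D_v^2f+\int(P_0-f)\,D_v^2\chi
\]
shows that $\mathfrak n(P_0)\leq Cm$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.}, 230:259--316, 1999.

\bibitem{AM} L. Ambrosio and V. Magnani. Weak differentiability of BV functions on stratified groups. \emph{Math. Z.}, 245:123--153, 2003.

\bibitem{BF} R. Baier and E. Farkhi. A Filippov approximation theorem for strengthened one-sided Lipschitz differential inclusions. \emph{Comput. Optim. Appl.}, 2023. doi:10.1007/s10589-023-00517-9.

\bibitem{B02} F. Bouchut. Hypoelliptic regularity in kinetic equations. \emph{J. Math. Pures Appl.}, 81:1135--1159, 2002.

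\bibitem{Br} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.

\bibitem{C64} S. Campanato. Propriet\`a di una famiglia di spazi funzionali. \emph{Ann. Scuola Norm. Sup. Pisa (3)}, 18:137--160, 1964.

\bibitem{DQ} A. Daniilidis and M. Quincampoix. Extending Rademacher theorem to set-valued maps. arXiv:2212.06690, 2022.

\bibitem{D91} T. Donchev. Functional differential inclusion with monotone right-hand side. \emph{Nonlinear Anal.}, 16, 1991.

\bibitem{DF98} T. Donchev and E. Farkhi. Stability and Euler approximation of one-sided Lipschitz differential inclusions. \emph{SIAM J. Control Optim.}, 36:780--796, 1998.

\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{GuM} J. Guerand and C. Mouhot. Quantitative De Giorgi methods in kinetic theory. \emph{J. \'Ec. polytech. Math.}, 9:1159--1181, 2022.

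\bibitem{GM} C. E. Guti\'errez and A. Montanari. On the second order derivatives of convex functions on the Heisenberg group. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 3:349--366, 2004.

\bibitem{HS} W. Hebisch and A. Sikora. A smooth subadditive homogeneous norm on a homogeneous group. \emph{Studia Math.}, 96:231--236, 1990.

\bibitem{HKST} J. Heinonen, P. Koskela, N. Shanmugalingam, and J. T. Tyson. \emph{Sobolev Spaces on Metric Measure Spaces}. Cambridge University Press, 2015.

\bibitem{JNV} A. Jourani, D. Narv\'aez, and E. Vilches. A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation. arXiv:2609.14456, 2026.

\bibitem{JT} A. Jourani and M. Torres-Valdebenito. Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications. arXiv:2609.27414, 2026.

\bibitem{K87} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.

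\bibitem{M76} F. Mignot. Contr\^ole dans les in\'equations variationnelles elliptiques. \emph{J. Funct. Anal.}, 22:130--185, 1976.

\bibitem{RW} J. Rieger and T. Weth. On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces. arXiv:1501.00380, 2015.

\end{thebibliography}
\end{document}
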